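# An Adaptive Conic Trust-Region Method for Nonlinear Least Squares Can Need Doubly Exponentially Many Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the adaptive conic trust-region method of Yang and Sun with its PSB-type update, without assuming bounded model matrices or horizon vectors. Suppose that subproblems are solved exactly, and that the safeguard in the radius rule either leaves positive definite matrices unchanged or imposes a small absolute eigenvalue floor. For every small $\varepsilon$ we construct a problem in two variables on which reaching $\|g\|\le\varepsilon$ takes $\exp(\exp(\Omega(\varepsilon^{-2})))$ iterations. The first and second derivatives of its residuals are bounded independently of $\varepsilon$. In two variables, with level sets of diameter $O(1/\varepsilon)$ and the trust region kept uniformly away from the horizon, we prove a matching upper bound. With a quadratic model, the same algorithm needs only $O(\varepsilon^{-4})$ iterations. A relative tolerance in the safeguard or in the subproblem solver restores this polynomial bound for the conic model.

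**Key words:** nonlinear least squares, trust region method, conic model, PSB update, worst-case complexity

## 0 Introduction

Given smooth residuals $r:R^n\to R^m$ with Jacobian $J$, we are concerned with the problem

$$\min_{x\in R^n} f(x)=\tfrac12\|r(x)\|^2,\tag{1}$$

whose gradient is $g=J^Tr$. Yang and Sun [1] proposed a method for (1) with three ingredients: Davidon's conic model [2], a structured secant update in the line of [3, 4], and the adaptive radius of Zhang et al. [5]. They proved that $\|g_k\|\to0$ if the model matrices $B_k$ and horizon vectors $h_k$ stay bounded. Under that assumption a standard argument gives $\|g_k\|\le\varepsilon$ within $O(\varepsilon^{-2})$ iterations. However, $B_k$ and $h_k$ are produced by the algorithm. We ask what can be guaranteed from assumptions on the problem alone.

For quadratic models this question goes back to Powell, who proved convergence when $\|B_k\|=O(k)$ [6] and suspected that the number of iterations could then be exponential [7]. Leconte and Orban [8] and Diouane, Habiboullah and Orban [9] obtained the sharp order $\varepsilon^{-2/(1-p)}$ for growth of order $k^p$, $p<1$. For linear growth, [9] gives the sharp order $\exp(\Theta(\varepsilon^{-2}))$. These are the closest results known to us. Their examples prescribe the matrices, which are not generated by a secant update.

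We show that the conic method can be worse by a further exponential, with matrices generated by its own update from its default initialization. All our results concern the Powell symmetric Broyden (PSB) analogue, formula (27) of [1]. The conditions (S1) and (S3) on the safeguard are stated in section 1.

1. With exact steps and (S1), the method can need $\exp(\exp(\Omega(\varepsilon^{-2})))$ iterations for every $n\ge2$ (Theorem 2.3).
2. For $n=2$, exact steps and level sets of diameter $O(1/\varepsilon)$, it never needs more than $\exp(\exp(O(\varepsilon^{-2})))$ iterations (Theorem 3.5).
3. The bound falls to $O(\varepsilon^{-4})$ if the model is quadratic, if the safeguard has a relative tolerance (S3), or if conjugate gradients are truncated at a fixed relative tolerance (Theorem 4.1). Under (S3) the conic method attains this order (Theorem 4.2).

The cause is the conic secant equation $B_{k+1}d_k=\gamma_kg_{k+1}-\gamma_k^3g_k$. A large eigenvalue of $B_k$ permits a step almost orthogonal to the gradient. Such a step permits a large $\gamma_k$, whose cube becomes the next large eigenvalue. One round of this feedback costs only $O(\varepsilon^2)$ in $f$. As in [10, 11], we build the examples by prescribing data at the iterates and interpolating afterwards.

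Section 1 recalls the algorithm. Sections 2 and 3 prove the lower and upper bounds, section 4 treats the polynomial cases, and section 5 concludes.

## 1 The Algorithm

Norms are Euclidean or spectral unless marked $F$ for Frobenius. For $L\ge1$, let $\mathcal P_n(L)$ be the class of problems with $r\in C^2$, a bounded level set $\{f\le f(x_0)\}$, and

$$f(x_0)\le L,\qquad \|J(x)\|^2\le L,\qquad\|\nabla^2f(x)\|\le L\quad\text{for all }x.$$

We often omit the index $k$ and write $+$ for $k+1$. For an accepted step $d=x_+-x$, put

$$s=\|d\|,\quad t=d/s,\quad p=-g^Tt,\quad a=ps,\quad\delta=f-f_+,\quad y=g_+-g.$$

A *safeguard* is a map assigning a positive definite matrix $\hat B$ to each symmetric $B$.

**Algorithm 1.1** ([1, Algorithm 1.4])

Step 0. Choose $x_0$, $\varepsilon\in(0,1]$ and $c,\eta,\alpha\in(0,1)$. Put $h=0$, $A=0$.

Step 1. Stop if $\|g\|\le\varepsilon$. Otherwise put $G=J^TJ+A$, $B=G+hg^T+gh^T$ and $i=0$.

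Step 2. With $\Delta=\min\{c^i\|g\|\|\hat B^{-1}\|,\ \alpha/\|h\|\}$, compute $w$ from

$$\min\ g^Tw+\tfrac12w^TBw\quad\text{s.t. }\|w\|\le\Delta.\tag{2}$$

Put $pred=-g^Tw-\frac12w^TBw$ and $d=w/(1-h^Tw)$.

Step 3. If $f(x)-f(x+d)<\eta\,pred$, increase $i$ by one and return to Step 2.

Step 4. Put $x_+=x+d$ and $D=\delta^2+a\,g_+^Td$, and let

$$\gamma=\begin{cases}(\delta+\sqrt D)/a,&D\ge0,\\1,&D<0,\end{cases}\qquad e=\gamma-1,\qquad h_+=\frac ea\,g,\tag{3}$$

$$z=(2\gamma-1)g_+-\gamma^2g+h_+(\gamma^2g-g_+)^Td.\tag{4}$$

Let $A_+$ be the PSB update of $A$, that is, the symmetric matrix that satisfies $A_+d=z-J_+^TJ_+d$ and agrees with $A$ as a quadratic form on $d^\perp$. Go to Step 1.

An *iteration* means an accepted step. Steps are *exact* if $w$ is a global solution of (2).

**Remark 1.2** In [1] the radius is replaced by $\alpha/\|h\|$ only when it is at least $1/\|h\|$. Our lower bounds hold for both conventions. Our upper bounds use the convention of Step 2, which ensures $1-h^Tw\ge1-\alpha$.

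We always assume that $\|\hat B^{-1}\|\ge\kappa/(1+\|B\|)$ for some $\kappa\in(0,\frac12]$. The following conditions are used where stated.

- **(S1)** $\|\hat B^{-1}\|\ge\min\{\|B^{-1}\|,2\}$ for positive definite $B$.
- **(S2)** $\lambda_{\min}(\hat B)\ge\kappa$ for all $B$.
- **(S3)** $\lambda_{\min}(\hat B)\ge\kappa\|B\|$ for all $B$, and $\hat B=B$ when $B$ is positive definite with condition number at most 2.

**Remark 1.3** Condition (S1) holds if positive definite matrices are left unchanged, as in the proof of [1, Theorem 2.6]. The absolute floor $\hat B=B+\max\{0,\kappa-\lambda_{\min}(B)\}I$ satisfies (S1) and (S2). The Schnabel–Eskow factorization [12] cited in [1], when run with a fixed positive relative tolerance, does not satisfy (S1). Condition (S3) models tolerances of that kind.

Substituting (3) into (4) gives

$$G_+d=(1+2e)y-e\,(3e+e^2+y^Td/a)\,g,\tag{5}$$

$$B_+d=\gamma g_+-\gamma^3g.\tag{6}$$

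If $D\ge0$, then $a\gamma^2-2\delta\gamma-g_+^Td=0$, or equivalently $ae^2=y^Td-2\gamma(a-\delta)$. In $\mathcal P_n(L)$ we have $\|y\|\le Ls$ and $|a-\delta|\le Ls^2/2$. Hence in all cases

$$e^2\le L(2+|e|)\,s/p.\tag{7}$$

The definition of the update gives

$$\|A_+\|_F^2\le\|A\|_F^2+2\|A_+t\|^2,\qquad\|A_+t\|\le\|B_+t\|+2\|h_+\|\|g_+\|+L.\tag{8}$$

Finally, the function value can be used to prescribe $\gamma$. If $\bar\gamma>0$ and

$$a\bar\gamma^2+g_+^Td\ge0,\qquad\delta=\frac{a\bar\gamma^2-g_+^Td}{2\bar\gamma},\tag{9}$$

then $\sqrt D=(a\bar\gamma^2+g_+^Td)/(2\bar\gamma)$, so $\gamma=\bar\gamma$. For $\bar\gamma=1$, (9) says that $y^Td\ge0$ and that $\delta$ obeys the trapezoidal rule. In that case $h_+=0$ and $B_+d=y$.

## 2 The Lower Bound

We first show how to turn data into a problem. Let $\mathbb D(x,\varrho)$ be the closed disc with centre $x$ and radius $\varrho$.

**Lemma 2.1** Let $x_k,g_k\in R^2$ and $f_k\in[\frac12,1]$ be given for $0\le k\le T$, with $\|g_k\|\le1$. Suppose that the steps are nonzero, lie within $60^\circ$ of a fixed direction, and satisfy

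$$\|y_k\|\le4s_k,\qquad|f_{k+1}-f_k-g_k^Td_k|\le4s_k^2.\tag{10}$$

For $k$ in a set $I$ of indices, let $0<\varrho_k\le\frac1{10}$ be such that the discs $\mathbb D(x_k,2\varrho_k)$ are disjoint. Then there is a $C^\infty$ function $f:R^2\to[\frac14,3]$, with gradient and Hessian bounded by an absolute constant, such that

$$f(x)=Q_k(x):=f_k+g_k^T(x-x_k)+\tfrac12\|x-x_k\|^2\quad\text{on }\mathbb D(x_k,\varrho_k),\ k\in I,$$

and $f=3$ outside $\mathbb D(x_0,2+\sum s_k)$.

**Proof** For $i<j$ we have $\sum_{k=i}^{j-1}s_k\le2\|x_j-x_i\|$. Summing (10) therefore gives, for all $i,j$,

$$\|g_j-g_i\|\le8\|x_j-x_i\|,\qquad|f_j-f_i-g_i^T(x_j-x_i)|\le24\|x_j-x_i\|^2.$$

By Whitney's extension theorem [13, Chapter VI, Theorem 4], bounded data satisfying these inequalities are the values and gradients of a $C^1$ function on $R^2$ whose values, gradient and gradient Lipschitz constant are bounded by an absolute constant. Let $f^1$ be its mollification at scale $\min_k\varrho_k$.

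On $\mathbb D(x_k,2\varrho_k)$, the derivatives of order $j=0,1,2$ of $Q_k-f^1$ are $O(\varrho_k^{2-j})$. Take smooth cutoffs $\psi_k$ supported in these discs, equal to 1 on $\mathbb D(x_k,\varrho_k)$, with derivatives $O(\varrho_k^{-j})$. Then $f^1+\sum_k\psi_k(Q_k-f^1)$ has absolutely bounded gradient and Hessian, and it equals $Q_k$ on the smaller discs.

Compose this function with a fixed smooth map $R\to[\frac14,3]$ that is the identity on $[\frac13,2]$. Finally, blend it into the constant 3 on the annulus about $x_0$ with radii $1+\sum s_k$ and $2+\sum s_k$. ∎

Let $\Phi:R^2\to R^2$ be smooth and compactly supported, with $\|\Phi\|\le\frac12$. The function of Lemma 2.1 equals $\frac12\|r\|^2$ for $r=(\Phi,\sqrt{2f-\|\Phi\|^2})$. For these residuals,

$$J^TJ=\Phi'^T\Phi'+\frac{(g-\Phi'^T\Phi)(g-\Phi'^T\Phi)^T}{2f-\|\Phi\|^2}.\tag{11}$$

The denominator is at least $\frac14$, so the first and second derivatives of $r$ are bounded in terms of $\Phi$ alone. We may thus run the algorithm on data, prescribing $f$ and $g$ at each trial point and defining $J^TJ$ by (11).

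Put $\sigma=2\varepsilon$. We work in scaled units, measuring lengths and gradients in multiples of $\sigma$ and differences of $f$ in multiples of $\sigma^2$. This leaves $B$, $G$, $\gamma$ and the form of Steps 2–4 unchanged. The scaled data will change by at most 10 in each step. Since (11) is Lipschitz in $(x,f,g)$ for $f\in[\frac12,1]$ and $\|g\|\le1$, we then have

$$|u^T(G_+-G)u|\le1\quad\text{for unit }u\perp d,\tag{12}$$

provided that $\sigma$ is small in terms of $\Phi$.

Call an iterate a *$\nu$-state* if, in scaled units,

$$h=0,\qquad B=\beta\,tt^T+\nu\,uu^T,\qquad g=-pt,\qquad\beta,p\in[0.99,1.01],$$

where $t,u$ are orthonormal and $t$ is within $50^\circ$ of $(1,0)^T$.

**Lemma 2.2** Assume exact steps, (S1) and (12). There is an absolute constant $\nu_0\ge256$ with the following property. Starting from a $\nu$-state with $\nu\ge\nu_0$, data can be prescribed so that after $\lceil\nu^{1/4}\rceil+4$ iterations the algorithm is in a $\nu'$-state with $\nu'\ge\nu^2$. Moreover, in scaled units:

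(i) the steps satisfy (10), lie within $60^\circ$ of $(1,0)^T$, and have total length at most 5;

(ii) the gradient norms lie in $[0.9,2]$, and $f$ decreases by at most 10;

(iii) every iteration but the last accepts its first trial step. The last starts at a point $x_*$ reached by a step of length at least $0.9$. Its trial points lie in $\mathbb D(x_*,\frac1{10})$ and take their data from the quadratic $Q_*$ of Lemma 2.1.

**Proof** Let $N=\lceil\nu^{1/4}\rceil$. The symbols $O$ and $o$ refer to $\nu\to\infty$ and are uniform in everything else.

Except in the last iteration, we shall have $h=0$, $B$ positive definite, and $\|B^{-1}g\|\le2\|g\|$. By (S1) the first trial step is then $d=-B^{-1}g$. It has $pred=a/2$, so it is accepted if $\delta\ge a/2$.

At such an iterate let $u$ be $t$ rotated through $90^\circ$. The sense of rotation is fixed for the whole proof: clockwise if the initial $t$ lies above the first axis, and anticlockwise otherwise. Write

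$$g=-pt+\rho u,\qquad\beta=p/s=t^TBt,\qquad\mu=u^TBu.$$

Suppose that we prescribe $g_+=-p't+\rho'u$ with $0\le p'\le p$, and $\delta=(p+p')s/2$. Then the step is accepted and (9) holds with $\bar\gamma=1$. Thus $h_+=0$, and in the basis $(t,u)$

$$B_+=\begin{pmatrix}(p-p')/s&(\rho'-\rho)/s\\(\rho'-\rho)/s&\mu'\end{pmatrix},\qquad|\mu'-\mu|\le1.\tag{13}$$

*Stage 1: turning the gradient.* Initially $\rho=0$. Take $p'=p/2$ and $\rho'=1$. The matrix (13) is positive definite, and the next step is $d-2B_+^{-1}u=d+O(1/\nu)$. At the new iterate we therefore have

$$s\in[0.9,1.1],\qquad\beta\le0.6,\qquad\rho=1+O(1/\nu),\qquad\mu=\nu+O(1).$$

*Stage 2: reducing the slope.* Given $\ell>0$, put $b=p/(s+\ell)$ and take $p'=b\ell$, $\rho'=\rho$. Then $B_+=\mathrm{diag}(b,\mu')$, and the next step is $\ell t-(\rho/\mu')u$. The basis turns through an angle $\phi$ with $\tan\phi=\rho/(\mu'\ell)$, and

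$$\begin{aligned}s_+&=\ell/\cos\phi,&\beta_+&=b\cos^2\phi+\mu'\sin^2\phi\le\frac{s\beta}{s+\ell}+\frac{\rho^2}{\mu'\ell^2},\\ \rho_+&=\rho\cos\phi-b\ell\sin\phi,&\mu_+&=\mu'\cos^2\phi+b\sin^2\phi.\end{aligned}\tag{14}$$

Do this $N$ times with $\ell=1/N$, and then once with $\ell=1$.

As long as $\beta\le1$, $\rho\in[\frac12,2]$ and $\mu\in[\nu/2,2\nu]$, we have $\phi=O(N/\nu)$. Each iteration then changes $\rho$ by $O(N/\nu)$ and $\mu$ by $O(1)$. The first iteration gives $\beta_+\le0.6+o(1)$. In the later ones $s\le2\ell$, so $\beta_+\le\frac23\beta+O(N^2/\nu)$. Since $N^2/\nu=o(1)$, the three bounds persist by induction.

After $N$ iterations $\beta=O(N^2/\nu)$ and $s\le2/N$. By (14), the iteration with $\ell=1$ then gives $\beta=O(N/\nu)$. The basis has turned by $o(1)$ in total, and we have reached an iterate with

$$s=1+o(1),\qquad g=u+o(1),\qquad\mu=O(\nu),\qquad0<a=O(\nu^{-3/4}).\tag{15}$$

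*Stage 3: a large conic correction.* Let $v$ be a unit vector within $2^\circ$ of $(t+u)/\sqrt2$. Prescribe $g_+=-v$, and define $\delta$ by (9) with $\bar\gamma=1/a$. The inequality in (9) holds, and $\delta=\frac12+o(1)$. So the step is accepted, with $\gamma=\bar\gamma$ and $h_+=\bar\gamma(\bar\gamma-1)g$. By (15), $\nu^{9/4}=O(\bar\gamma^3)$.

From (6) we get $B_+t=-\bar\gamma^3(u+o(1))$. From (12) we get $u^TB_+u=O(\nu+\bar\gamma^2)$. Hence, uniformly in $v$,

$$\bar\gamma^{-3}B_+=-(tu^T+ut^T)+o(1).$$

Thus $B_+$ has eigenvalues $\pm(1+o(1))\bar\gamma^3$. The negative one has a unit eigenvector $(t+u)/\sqrt2+o(1)$, which depends continuously on $v$. This defines a continuous map of the arc of admissible $v$ into itself, and we choose $v$ to be a fixed point. Call the new iterate $x_*$.

*Stage 4: removing the negative eigenvalue.* At $x_*$, the vector $v=-g$ is an eigenvector for the least eigenvalue of $B$, which is negative. For every radius, the unique solution of (2) is therefore $w=\Delta v$.

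The vector $h$ is almost parallel to $u$, so $|h^Tv|\le0.8\|h\|$. Also $\Delta\|h\|<1$. Each trial step is thus $\zeta v$ with $0<\zeta\le5/\|h\|=o(1)$. Take its data from $Q_*$. The ratio of actual to predicted reduction tends to 1 as $\Delta\to0$, so some trial step is accepted.

For this step $y=d$, and the trapezoidal rule is exact. Hence $h_+=0$, $B_+v=v$ and $g_+=-(1-\zeta)v$. Let $\bar v$ be a unit vector orthogonal to $v$. Since $\bar v^Tg=0$, we have $\bar v^TG\bar v=\bar v^TB\bar v$, and (12) yields

$$\nu':=\bar v^TB_+\bar v=(1+o(1))\bar\gamma^3\ge\nu^2.$$

The direction $v$ is the initial $t$ turned through an angle between $42^\circ$ and $48^\circ$. By the chosen sense of rotation, it is within $50^\circ$ of $(1,0)^T$. So we have a $\nu'$-state.

It remains to check (i)–(iii). There are three steps with lengths in $[0.9,1.1]$, $N$ steps of length $(1+o(1))/N$, and one of length $o(1)$. Every step satisfies $\delta\le2s$. In Stages 2 and 4 we have $\|y\|\le s$, and in Stages 1 and 3 we have $\|y\|\le2.1$. The remainder in (10) is $y^Td/2$, except in Stage 3, where its size is $\frac12+o(1)$. The other assertions are immediate from the construction. ∎

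**Theorem 2.3** There are absolute constants $L$ and $\varepsilon_0>0$ with the following property. Let $n\ge2$ and $\varepsilon\le\varepsilon_0$, and let $K$ be an integer with $1\le K\le1/(80\varepsilon^2)$. For any $c,\eta,\alpha$ and any safeguard satisfying (S1), there is a problem in $\mathcal P_n(L)$ on which Algorithm 1.1 with exact steps performs at least

$$2^{2^K}$$

iterations. The problem has $n+1$ residuals of class $C^\infty$, whose first and second derivatives are bounded by $L$. Its level set has diameter at most $L(1+K\varepsilon)$.

**Proof** Let $n=2$. Fix $\Phi$ with $\Phi(x)=\mathrm{diag}(1,\sqrt{\nu_0})\,x$ near 0, and then take $\varepsilon_0$ small enough for (12). In unscaled units, start with $x_0=0$, $f_0=1$ and $g_0=(-\sigma,0)^T$. By (11), $B_0=\mathrm{diag}(1+\sigma^2/2,\nu_0)$, so this is a $\nu_0$-state.

Apply Lemma 2.2 $K$ times. The total decrease is at most $10K\sigma^2\le\frac12$, and every gradient has norm at least $0.9\sigma>\varepsilon$. The last application starts with $\nu\ge\nu_0^{2^{K-1}}$, so it takes at least $\nu_0^{2^{K-3}}\ge2^{2^K}$ iterations.

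Now apply Lemma 2.1, with $I$ consisting of all iterates except those produced by Stage 4. The first coordinate increases along the path, and each $x_*$ is at distance at least $0.45\sigma$ from all other iterates in $I$. We may therefore take $\varrho=\sigma/10$ at the points $x_*$, and sufficiently small radii elsewhere. The resulting problem has the prescribed data at all accepted and rejected trial points, so the algorithm follows the constructed path. This path has length at most $5K\sigma$, which gives the bound on the diameter.

For $n>2$, append the remaining coordinates as residuals and start them at zero. Each $B_k$ acquires an identity block. The steps stay in the plane, and the same construction applies. ∎

**Remark 2.4** The largest $K$ gives $\exp(\exp(\Omega(\varepsilon^{-2})))$ iterations with diameter at most $L/\varepsilon$. The choice $K=\lfloor1/\varepsilon\rfloor$ gives $\exp(\exp(\Omega(\varepsilon^{-1})))$ iterations on a level set of absolutely bounded diameter. Steihaug's method [14] with zero residual tolerance produces the same steps, since it reaches the Newton step in Stages 1–3 and meets negative curvature at once in Stage 4.

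## 3 The Upper Bound

In this section the problem belongs to $\mathcal P_n(L)$ and the steps are exact. We write $X\lesssim Y$ for $X\le CY$, where $C$ depends only on $L,c,\eta,\alpha,\kappa$. At all iterates $\|g\|\lesssim1$, $\|h\|\|w\|\le1$ and $\|w\|\lesssim s\lesssim\|w\|$. Put

$$\Lambda=\max\{(1+\|A\|_F^2)^{1/2},\ \|h\|\|g\|\},$$

so that $\|B\|\lesssim\Lambda$.

An exact step satisfies $Mw=-g$, where $M=B+\lambda I$ is positive semidefinite, $\lambda\ge0$ and $\lambda(\Delta-\|w\|)=0$ [15]. Thus $2\,pred=-g^Tw+\lambda\|w\|^2$. Moreover $-g^Tw\ge\|g\|^2/\|M\|$ and $\|M\|\le2\|B\|+\|g\|/\Delta$. Consequently

$$2\,pred\ \ge\ -g^Tw\ \ge\ \tfrac13\|g\|\min\{\Delta,\|g\|/\|B\|\}.\tag{16}$$

**Lemma 3.1** Each iteration ends after finitely many trials, and $\delta\gtrsim a\gtrsim\|g\|^2/\Lambda$.

**Proof** Since $d-w=(h^Tw)d$, the actual and predicted reductions differ by at most $C\Lambda\Delta^2$. By (16), a trial step is accepted whenever $\Delta$ is below a fixed multiple of $\|g\|/\Lambda$. The first radius is $\gtrsim\|g\|/\Lambda$, and each later radius is at least $c$ times the preceding one. So the accepted radius is $\gtrsim\|g\|/\Lambda$, and (16) gives the result. ∎

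Call a step *short* if $s\le\theta p$, and *long* otherwise. The constant $\theta$ is fixed by the next lemma.

**Lemma 3.2** For a sufficiently small constant $\theta>0$, every short step satisfies

$$|e|\le\tfrac12,\qquad\|y\|\le p/2,\qquad\|A_+t\|\lesssim\|g\|/p,\qquad\|h_+\|\|g_+\|\le\Lambda.$$

Every long step satisfies $p^2\lesssim\delta$.

**Proof** Let $\theta\le1/(10L)$. For a short step, $\|y\|\le Ls\le p/2$, and (7) gives $|e|\le\frac12$ and $e^2\lesssim s/p$. The third bound follows from (5). By Lemma 3.1,

$$\|h_+\|\|g_+\|=|e|\|g\|\|g_+\|/a\lesssim\sqrt\theta\,\Lambda,$$

with a constant independent of $\theta$. This gives the fourth bound for small $\theta$. For a long step, $p^2<a/\theta\lesssim\delta$. ∎

Suppose that iterations $0,\dots,T-1$ are performed, and let $k\le T-2$. In the next two lemmas $w$, $\lambda$ and $M=B_++\lambda I$ belong to the accepted step of iteration $k+1$. Thus $Mw=-g_+$. Acceptance gives $\frac\eta2\lambda\|w\|^2\le\delta_+\le p_+s_++Ls_+^2/2$, so

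$$\lambda\|w\|\lesssim p_++s_+.\tag{17}$$

The following lemma says that the slope $p$ can become small only if $f$ decreases by a corresponding amount. It is the only place where the dimension is used.

**Lemma 3.3** Let $n=2$. There is a constant $\theta_1>0$ such that $q_k=\min\{p_k/\varepsilon,\theta_1\}$ satisfies

$$q_k^2-q_{k+1}^2\lesssim(\delta_k+\delta_{k+1})/\varepsilon^2.$$

**Proof** For a long step this follows from Lemma 3.2. Let step $k$ be short, and put $\tilde p=-g_+^Tt$. Then $\tilde p\in[p/2,3p/2]$ and $\tilde p\ge p-Ls$. By (6),

$$\|w\|B_+t=b-\tau g_+,\qquad b=\gamma^3\|w\|\,y/s,\qquad\tau=e\gamma(\gamma+1)\|w\|/s.$$

Here $\|b\|\lesssim s_+$. Since $|e|/s=\|h_+\|p/\|g\|$ and $\|h_+\|\|w\|\le1$, we also have $|\tau|\le4p/\|g\|$.

It follows that $t^TB_+t\lesssim1+p/\|w\|$. Compare $w$ with the feasible point $\zeta t$, where $\zeta$ is a small constant times $\min\{\|w\|,p\}$. This gives $\delta_+\gtrsim p\min\{s_+,p\}$, which proves the lemma if $s_+\ge p$. Otherwise $p(s+s_+)\lesssim\delta+\delta_+$. Since $q\le p/\varepsilon$, it then suffices to prove

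$$\varepsilon(q-q_+)\lesssim s+s_+.\tag{18}$$

Let $v=w/\|w\|$. The symmetry of $M$ gives

$$\tilde p=t^TMw=\lambda\|w\|\,v^Tt+v^Tb+\tau p_+.\tag{19}$$

If $p\ge\|g\|/8$, then (17) and (19) give $\varepsilon/16\le\tilde p\le C(p_++s_+)$. With $\theta_1=1/(16C)$ we obtain $p_+\ge\theta_1\varepsilon-s_+$, and (18) follows.

Now let $p<\|g\|/8$. Then $|\tau|\le\frac12$ and $\tilde p\le\|g_+\|/2$. We show that $p_+\ge\tilde p-2\|b\|$, which implies (18). If $v^Tt\le0$, this follows from (19). Otherwise write $v=t\cos\phi+u\sin\phi$, with a unit vector $u\perp t$ and $0\le\phi<\pi/2$. Put $\chi=-g_+^Tu$. Since $u^TMu\ge0$,

$$\chi=u^TMw\ge(u^Tb+\tau\chi)\cos\phi,$$

and so $\chi\ge-2\|b\|$. In the plane $\chi^2=\|g_+\|^2-\tilde p^2\ge\tilde p^2$. If $\chi\ge0$, then $p_+=\tilde p\cos\phi+\chi\sin\phi\ge\tilde p$. If $\chi<0$, then $\tilde p\le2\|b\|$, and the claim holds because $p_+>0$. ∎

Define $\omega_k=\delta_k/\varepsilon^2+|q_{k+1}^2-q_k^2|$. The total variation of $q_k^2$ is at most $\theta_1^2$ plus twice the sum of its decreases. Lemmas 3.3 and 3.1 therefore give

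$$\sum_{k\le T-2}\omega_k\lesssim\varepsilon^{-2},\qquad1\lesssim\omega_k\Lambda_k.\tag{20}$$

**Lemma 3.4** Let $n=2$ and suppose that $s\lesssim1/\varepsilon$.

(i) Every step satisfies $\Lambda_+\lesssim\varepsilon^{-14}\Lambda^4$.

(ii) There is a constant $\omega^*>0$ such that $\Lambda_+\le(1+C\omega)\Lambda$ whenever $\omega\le\omega^*$.

**Proof** (i) Put $X=\Lambda/\varepsilon^2$. Then $1/a\lesssim X$ and $1/s=p/a\lesssim X$. By (7), $|e|\lesssim1+s^2/a\lesssim X/\varepsilon^2$. Hence $\|h_+\|\lesssim X^2/\varepsilon^2$, and (6) gives $\|B_+t\|\lesssim X^4/\varepsilon^6$. Now use (8).

(ii) For a short step, $\|g\|^2/p^2\le\theta\|g\|^2/a\lesssim\Lambda$. Lemma 3.2, (8) and (20) give

$$\Lambda_+^2\le\Lambda^2+C\Lambda\le(1+C'\omega)\Lambda^2.$$

Let the step be long. We may assume that $\Lambda_+\ge\Lambda$, so that $1\lesssim\omega\Lambda_+$. By Lemma 3.2, $p^2/\varepsilon^2\lesssim\omega$, and hence $q_+^2\le q^2+\omega\lesssim\omega$. For small $\omega^*$ this forces $q_+=p_+/\varepsilon$. Therefore

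$$p/\|g\|\lesssim\sqrt\omega,\qquad p_+/\|g_+\|\lesssim\sqrt\omega.\tag{21}$$

Put $H=\|h_+\|\|g_+\|$. We have $\|g_+\|^2\le\|M\|\,w^TMw=\|M\|p_+\|w\|$. Together with (17) and (21), this gives

$$H\le\|g_+\|/\|w\|\lesssim\sqrt\omega\,\|M\|,\qquad\lambda\lesssim1+\omega\|M\|.$$

Also $\|M\|\le L+\|A_+\|+2H+\lambda$. For small $\omega^*$ it follows that $\Lambda_+^2=1+\|A_+\|_F^2$ and

$$\|M\|\lesssim\Lambda_+,\qquad H\lesssim\sqrt\omega\,\Lambda_+,\qquad\lambda\lesssim\omega\Lambda_+,\qquad\gamma\le1+\frac{Ha}{\|g\|\|g_+\|}\lesssim\omega\Lambda_+.$$

By (6), $Mt$ is a multiple of $g$ plus the vector $\gamma y/s+\lambda t$, whose norm is $\lesssim\omega\Lambda_+$. So (21) gives $t^TMt\lesssim\sqrt\omega\|Mt\|+\omega\Lambda_+$. As $M$ is positive semidefinite,

$$\|Mt\|^2\le\|M\|\,t^TMt\lesssim\sqrt\omega\,\Lambda_+\|Mt\|+\omega\Lambda_+^2.$$

Thus $\|Mt\|\lesssim\sqrt\omega\Lambda_+$. Now (8) yields $\Lambda_+^2\le\Lambda^2+C\omega\Lambda_+^2$, which proves (ii) for small $\omega^*$. ∎

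**Theorem 3.5** Let the problem belong to $\mathcal P_2(L)$. Suppose that its level set has diameter at most $L/\varepsilon$, or that (S2) holds. Then Algorithm 1.1 with exact steps stops within $\exp(\exp(C\varepsilon^{-2}))$ iterations, where $C$ depends only on $L,c,\eta,\alpha,\kappa$.

**Proof** Either hypothesis gives $s\lesssim1/\varepsilon$. Put $U_k=\ln(C_1\varepsilon^{-5}\Lambda_k)$ with a large constant $C_1$. By Lemma 3.4, always $U_{k+1}\le4U_k$, and $U_{k+1}\le U_k+C\omega_k$ when $\omega_k\le\omega^*$. By (20), only $O(\varepsilon^{-2})$ indices have $\omega_k>\omega^*$. Since $\Lambda_0=1$,

$$\max_{k<T}U_k\le4^{O(\varepsilon^{-2})}\big(U_0+O(\varepsilon^{-2})\big)=\exp(O(\varepsilon^{-2})).$$

Finally, Lemma 3.1 gives $T\lesssim\varepsilon^{-2}\max_{k<T}\Lambda_k$. ∎

**Remark 3.6** Fix $c,\eta,\alpha$, a safeguard satisfying (S1), and a sufficiently large $L$. Theorems 2.3 and 3.5 show that the worst case with exact steps, over problems in $\mathcal P_2(L)$ with level sets of diameter at most $L/\varepsilon$, is $\exp(\exp(\Theta(\varepsilon^{-2})))$. Under (S2) the restriction on the diameter can be dropped. Theorem 3.5 also shows that every infinite run with exact steps and $\varepsilon=0$ on a problem in $\mathcal P_2(L)$ has $\liminf\|g_k\|=0$, with no assumption on $B_k$ or $h_k$.

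## 4 Polynomial Cases

Changing the model, the safeguard or the solver removes the doubly exponential behaviour. Part (a) below follows the argument for $\|B_k\|=O(\sqrt k)$ in [8, 9] and is included for comparison.

**Theorem 4.1** On $\mathcal P_n(L)$, Algorithm 1.1 stops within $O(\varepsilon^{-4})$ iterations in each of the following cases:

(a) the steps are exact and $\gamma$ is always replaced by 1, so that the model is quadratic;

(b) the steps are exact and (S3) holds;

(c) the steps come from Steihaug's method, stopped once the residual is at most $\xi\|g\|$ for a fixed $\xi\in(0,1)$. Here the constant also depends on $n$ and $\xi$.

**Proof** In case (a), $h=0$ and $\|A_+t\|\le2L$. So $\Lambda_k\lesssim\sqrt{k+1}$ by (8), and Lemma 3.1 gives $T\lesssim\varepsilon^{-2}\sqrt T$.

In the other cases we first show that $p\gtrsim\|g\|$. In case (b) this follows from (16) and $\Delta\le\|g\|/(\kappa\|B\|)$.

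In case (c), $w$ is a nonnegative combination of the conjugate directions

$$u_j=-\|b_j\|^2\sum_{i\le j}b_i/\|b_i\|^2,$$

where the residuals $b_0=g,b_1,\dots$ are orthogonal and have norms above $\xi\|g\|$. Hence $-g^Tu_j=\|b_j\|^2\ge\xi\|g\|\|u_j\|/\sqrt n$, and so $p\ge\xi\|g\|/\sqrt n$. The first term of the combination is the Cauchy step. No term passes the minimizer along its direction, so $w^T(g+Bw)\le0$. Thus (16) holds, and with it Lemmas 3.1 and 3.2.

A short step now has $\|A_+t\|\lesssim1$ and $\|h_+\|\|g_+\|\le\Lambda$. A long step has $s\gtrsim\|g\|$, and therefore $\|g_+\|\lesssim s$ and $\|g\|s\lesssim a\lesssim\delta\lesssim s^2$. For such a step, (7) and (3) give

$$\gamma\lesssim\frac s{\|g\|},\qquad\gamma^2\lesssim1+\frac{\delta^2}{a^2}+\frac{|g_+^Td|}a\lesssim1+\frac\delta{\varepsilon^2}.$$

By (6) and (3), $\|B_+t\|\lesssim\gamma+\gamma^2$ and $\|h_+\|\|g_+\|\lesssim1+\gamma$. Since $\sum\delta_k\le L$, (8) yields $\Lambda_k\lesssim\sqrt k+\varepsilon^{-2}$. Lemma 3.1 then gives $T\lesssim\varepsilon^{-2}(\sqrt T+\varepsilon^{-2})$. ∎

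**Theorem 4.2** Assume (S3), and let the steps be exact or come from Steihaug's method. For an absolute constant $L$ and every sufficiently small $\varepsilon$, there is a problem in $\mathcal P_2(L)$ on which Algorithm 1.1 performs $\Omega(\varepsilon^{-4})$ iterations.

**Proof** We use unscaled units and $\sigma=2\varepsilon$. Take $\Phi=\sqrt\sigma\,\Phi_0$, where the fixed smooth map $\Phi_0$ is the identity near 0 and is supported in $\mathbb D(0,\frac12)$. Start with $x_0=0$, $f_0=1$ and $g_0=-\sigma t$, where $t=(1,0)^T$. Then $B_0=\mathrm{diag}(\sigma+\sigma^2/2,\sigma)=\hat B_0$, and the first step is $t/(1+\sigma/2)$.

Prescribe $g_1=-\sigma v$, with a unit vector $v$ near $(0,1)^T$, and use (9) with $\bar\gamma=1/(2a)$. Then $\delta=\frac14+o(1)$, and the step is accepted. By (6) and (11), $8\sigma^2B_1=tt^T+o(1)$. As in Stage 3, we can choose $v$ to be an eigenvector for the smaller eigenvalue of $B_1$. That eigenvalue is $o(\sigma^{-2})$, and the other is $\nu=(1+o(1))/(8\sigma^2)$.

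From now on prescribe $g=-\sigma v$, and let $f$ be affine with this gradient along the ray from $x_1$ in direction $v$. By (S3), the radius at $x_1$ is $O(\sigma^3)$. Both solvers return $w=\Delta v$. Since $\|h_1\|=O(1/\sigma)$, the reduction ratio is $1+o(1)$, and the step is accepted.

Along the ray $y=0$ and $\gamma=1$, and $J^TJ$ is a multiple of $vv^T$. Hence for $k\ge2$ we have $h_k=0$ and $B_k=\nu\bar v\bar v^T$, with a unit vector $\bar v\perp v$. Every further step is $\Delta v$, is accepted, and decreases $f$ by $O(\sigma^4)$. We can therefore continue for $\Omega(\sigma^{-4})$ iterations with $f\ge\frac12$. Lemma 2.1, with direction $(1,1)^T$ and small discs about all iterates, realizes these data. ∎

## 5 Conclusions

With the PSB analogue, exact steps and (S1), any iteration bound for the method of [1] on $\mathcal P_n(L)$, for $n\ge2$ and large $L$, must be doubly exponential in $\varepsilon^{-2}$. In the plane such a bound holds under the hypotheses of Theorem 3.5. The conic correction is responsible, because the quadratic version is polynomial on the same class. Relative tolerances in the safeguard or the solver, usually regarded as numerical details, lower the worst case to $O(\varepsilon^{-4})$.

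Our examples depend on $\varepsilon$, assume exact arithmetic, and come with no uniform bound on third derivatives. We have not proved an upper bound for exact steps under (S1) when $n\ge3$, and we have not treated the DFP analogue of [1].
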